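# Convergence and Cycles of Iterative Projection Methods with a Truncated Inner Loop

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper we study the iterative projection method of Rosasco, Mosci, Santoro, Verri and Villa as it is actually run, with each projection replaced by a fixed number $q$ of steps of Chambolle's semi-implicit iteration. We ask whether the outer loop still converges. If the inner loop restarts from zero, the worst-case Lipschitz constant of the truncated operator grows exponentially in $q$, and the method can cycle on problems with condition number arbitrarily close to one. If the inner loop is warm started, the answer depends on the dimension of the blocks in the penalty. For scalar blocks, as in anisotropic total variation, we prove convergence to the exact minimizer for every $q$, with half the usual inner step-size. For isotropic total variation we construct periodic orbits for every $q$ and every inner step-size up to $1/8$.

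## 1 Introduction

In this paper we examine how two convergent iterations behave when one is truncated and placed inside the other.

Rosasco et al. [11] minimize a smooth data term plus a sum of norms by alternating a gradient step with the map $I-\pi_{\lambda K}$, where $\pi_{\lambda K}$ is a projection. This map is nonexpansive, so convergence follows from the Banach fixed point theorem. When the projection has no closed form, they compute it by extending Chambolle's semi-implicit iteration [2] to arbitrary sums of norms, and they prove that this inner iteration converges too. Their Algorithm 4 nests the two loops, stopping the inner one after a fixed number of steps. Neither proof covers this combination. *Does the nested method converge, at least when the number of inner steps is large?*

The theory of inexact proximal methods [6, 12, 13] obtains convergence from errors that tend to zero, which a fixed inner budget does not guarantee. Results for fixed budgets concern a different inner solver, the dual projected gradient method [3]. Beck and Teboulle [1] observed numerically that accelerated nested schemes restarted from zero can fail, and Lipschitz constants of related unrolled solvers are computed numerically in [9].

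The closest result is due to Chen and Loris [5], who extend [10]. They prove that any fixed number of projected gradient steps suffices, provided that each inner loop starts where the previous one ended and that the inner primal iterates are averaged. The same warm start is used in practice with Chambolle's iteration, for example inside the alternating direction method of [8], where it is supported by experiments. We know of no convergence theorem or counterexample for that inner solver.

We show that the two inner solvers are not interchangeable.

- With a cold start, the worst-case Lipschitz constant is exponential in $q$, against $O(\sqrt q)$ for projected gradient. This constant determines the threshold for convergence of the outer loop.
- With a warm start and scalar blocks, the method converges to the exact minimizer for every $q$, without averaging, if the inner step-size is at most half the bound in [11].
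- With a warm start and two-dimensional blocks, no choice of $q$ or reduction of the inner step-size guarantees convergence. The counterexample is isotropic total variation, the penalty for which the iteration was designed.

Section 2 describes the algorithm, Section 3 states the results, Section 4 specializes them to common penalties, and Section 5 lists what remains open. The proofs are in Appendix A.

## 2 Truncated Projection Algorithm

### 2.1 Setting

Let $\mathcal H,\mathcal G_1,\dots,\mathcal G_M$ be finite-dimensional Euclidean spaces, let $\mathcal J_k:\mathcal H\to\mathcal G_k$ be linear, and let $\tau>0$. The problem is to find

$$f^*=\operatorname*{argmin}_{f\in\mathcal H}\{F(f)+2\tau J(f)\},\qquad J(f)=\sum_{k=1}^M\|\mathcal J_kf\|.$$

We write $\mathcal J=(\mathcal J_1,\dots,\mathcal J_M)$ and denote by $\mathcal B$ the product of the closed unit balls of the $\mathcal G_k$. The blocks are *scalar* if every $\mathcal G_k$ is $\mathbb R$.

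As in [11, Proposition 1], $F$ is twice continuously differentiable with $bI\preceq\nabla^2F\preceq aI$ and $b>0$. For $\sigma>a/4$, the map

$$B_\sigma(f)=f-\frac1{2\sigma}\nabla F(f)$$

is a contraction with constant $L_\sigma=\max\{|1-\frac a{2\sigma}|,|1-\frac b{2\sigma}|\}$. The *optimal a priori step-size* is $\sigma=(a+b)/4$, for which $L_\sigma=(a-b)/(a+b)$. We set $\lambda=\tau/\sigma$.

### 2.2 Algorithm

Define

$$S(v,h)=\frac{v+h}{1+\|h\|}.$$

One step of the inner iteration [11, (10)] with input $g$ is the map $R_g:\mathcal B\to\mathcal B$ given by

$$[R_g(v)]_k=S\big(v_k,\ \eta\,\mathcal J_k(g/\lambda-\mathcal J^Tv)\big).$$

We measure the inner step-size by $\theta=\eta\|\mathcal J\|^2$. The condition of [11, Theorem 2] is $\theta\le1$.

> **Algorithm 1** (Truncated iterative projection)
>
> **Require:** $\sigma,\tau,\eta>0$, $q\ge1$, $f^0\in\mathcal H$, $v^0\in\mathcal B$
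>
> **for** $p=0,1,2,\dots$ **do**
>
> 1. $g=B_\sigma(f^p)$
> 2. $v^{p+1}=R_g^q(0)$ (*cold start*) or $v^{p+1}=R_g^q(v^p)$ (*warm start*)
> 3. $f^{p+1}=g-\lambda\mathcal J^Tv^{p+1}$

The cold start with $f^0=0$ is Algorithm 4 of [11], written for a general sum of norms.

## 3 Convergence of the Outer Loop

### 3.1 Cold Start

With a cold start, the nonexpansive map $I-\pi_{\lambda K}$ is replaced by

$$T_q(g)=g-\lambda\mathcal J^TR_g^q(0).$$

Let $\Lambda_q(\theta)$ be the supremum of the Lipschitz constant of $T_q$ over all penalties and parameters with $\eta\|\mathcal J\|^2=\theta$.

For $\theta\le1$ we have $\Lambda_1(\theta)=1$. Indeed, $S(0,\cdot)$ is the 1-Lipschitz gradient of the convex function $\|h\|-\log(1+\|h\|)$, so $T_1$ is a nonexpansive gradient step. For each fixed penalty, the limit of $T_q$ as $q\to\infty$ is also nonexpansive. The intermediate maps can be very far from it.

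**Theorem 1** *For $0<\theta\le1$ and $q\ge1$,*

$$\tfrac17\,e^{\theta q/54}<\Lambda_q(\theta)\le2\,e^{\theta q}.$$

*The lower bound is exceeded by a penalty on $\mathbb R^7$ with scalar blocks and injective $\mathcal J$.*

For the projected gradient inner solver the corresponding constant is at most $1+\sqrt{\theta q}$, as we check after the proof. The next result shows that $\Lambda_q(\theta)$ gives the threshold for convergence.

**Theorem 2** *Let $0<\theta\le1$, $q\ge1$ and $0<L<1$.*

1. *If $L\Lambda_q(\theta)<1$, the cold-started iterates converge on every problem with $L_\sigma\le L$, though not necessarily to $f^*$.*
2. *If $L\Lambda_q(\theta)>1$, there are a penalty and a least squares data term for which the optimal a priori step-size gives $L_\sigma=L$, and the cold-started iterates $f^1,f^2,\dots$ from $f^0=0$ alternate between two distinct points.*

*If $q\ge\frac{54}\theta\log\frac7L$, the example can be taken in $\mathbb R^{10}$ with scalar blocks.*

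Thus one inner step always gives a convergent method, while many inner steps can give a cycle, however well the problem is conditioned. The penalty in the example depends on $q$.

### 3.2 Warm Start with Scalar Blocks

For scalar blocks, warm starting removes both the cycles and the truncation bias.

**Theorem 3** *Suppose that the blocks are scalar, $0<\theta\le1/2$ and $L_\sigma<1$. For every $q\ge1$ and every initial pair $(f^0,v^0)$, the warm-started iterates $f^p$ converge to $f^*$.*

The proofs in [5, 10] show that a distance to a primal-dual solution decreases. We use a different quantity, which does not involve the solution. For scalar blocks, $h\mapsto S(v,h)-v$ is the derivative of a convex potential. The sum of these potentials, plus a multiple of $\|f^p-f^{p-1}\|^2$, is nonincreasing. This is the usual form of energy for inertial methods, with the added difficulty that the potential changes with $v$.

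### 3.3 Warm Start with Vector Blocks

In dimension two, $h\mapsto S(v,h)$ is not a gradient unless $v=0$, and this affects convergence. Let $\mathcal H$ be the space of $N\times N$ images with periodic boundary conditions, and let $\mathcal J=\nabla$ be the forward difference gradient, with one two-dimensional block per pixel. Then $J$ is the isotropic total variation and $\|\mathcal J\|^2\le8$.

**Theorem 4** *Fix $q\ge1$, $0<\eta\le1/8$ and $\sigma,\tau>0$. For every sufficiently large $N$ there is a data term $F(f)=\|\Psi f-y\|^2$, with $\Psi$ invertible, such that:*

1. *$\sigma$ is the optimal a priori step-size, and $a/b=O(N)$;*
2. *the warm-started algorithm for isotropic total variation has a periodic orbit on which $f^p$ is not constant.*

*The diameter of $\{f^p\}$, in the root mean square norm, is bounded below by a positive constant independent of $N$. The same statements hold if step 3 uses the average of the $q$ inner iterates.*

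The last assertion shows that the theorem of Chen and Loris [5] becomes false when its inner step is replaced by Chambolle's.

The orbit is a wave travelling across the image. On long wavelengths each dual variable obeys $\dot v=h-\|h\|v$, a vector form of Dahl's friction law [7]. When $h$ runs around a suitably tilted, off-centre ellipse, this law feeds energy into the oscillation. We balance that gain against the contraction of $B_\sigma$, in the manner of harmonic balance, and translation symmetry makes the balance exact.

## 4 Examples

### 4.1 Fused lasso

For $J(\beta)=\sum_j|\beta_j|+\sum_j|\beta_{j+1}-\beta_j|$, the blocks are scalar and $\|\mathcal J\|^2\le5$. Take the square or logistic loss, plus $\mu\|\beta\|^2$ with $\mu>0$. By Theorem 3, the warm-started method with $\eta\le1/10$ converges to the exact solution, even with a single inner step.

### 4.2 Total variation

Anisotropic and isotropic total variation use the same operator $\nabla$. They differ only in whether the two differences at a pixel form two blocks or one. Fix any $q$ and any $\eta\le1/16$. The warm-started anisotropic method converges for every data term in our setting, whereas the isotropic method has periodic orbits on all large periodic grids for suitable data terms.

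## 5 Conclusions

Truncating the semi-implicit iteration can destroy the convergence of the outer loop. Warm starting restores it for scalar blocks, but not for vector blocks. For the latter, the projected gradient scheme of [5] has essentially the same cost per step and does converge.

Three questions remain open. We do not know whether Theorem 3 extends to $1/2<\theta\le1$. We have not shown that the orbit of Theorem 4 is attracting, or that it is reached from the zero initialization. Finally, our counterexamples lie in the general class of penalties of [11], but not in the subclass of overlapping coordinate groups.

## A Proofs

We begin with two reductions. Multiplying $f$ and $g$ by $\sqrt\eta/\lambda$, and $\mathcal J$ by $\sqrt\eta$, gives an equivalent algorithm with

$$\lambda=\eta=1,\qquad\|\mathcal J\|^2=\theta,\tag{1}$$

and leaves the Lipschitz constants of $T_q$ and $B_\sigma$ unchanged. We use (1) for Theorems 1–3.

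Next, let $E$ be symmetric with $\|E\|<1$, and let $c\in\mathcal H$. The function

$$F(f)=\sigma\big(\langle f,(I-E)f\rangle-2\langle c,f\rangle\big)\tag{2}$$

is, up to a constant, a least squares term with invertible design, and $B_\sigma(f)=Ef+c$. If the extreme eigenvalues of $E$ are $\pm L$, then $\sigma$ is the optimal a priori step-size and $L_\sigma=L$.

**Lemma 1** *If $\|v\|\le1$, then $\|S(v,h)\|\le1$, and for every $h'$,*

$$(1+\|h'\|)\,S(v,h)=v+h'+e,\qquad\text{where }\ \|e-(h-h')\|\le\|h-h'\|.$$

*Proof.* The first claim is the triangle inequality. For the second, take $e=h-h'-(\|h\|-\|h'\|)S(v,h)$. ∎

### Proof 1 (Theorem 1)

*Upper bound.* Consider two inputs with difference $\Delta$. Let $x$ be the difference of their dual iterates and $\kappa=\mathcal J(\Delta-\mathcal J^Tx)$ the difference of the second arguments of $S$. Lemma 1, applied blockwise, bounds the next difference by

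$$\|x^+\|\le\|x+\kappa\|+\|\kappa\|\le(1+\theta)\|x\|+2\sqrt\theta\,\|\Delta\|.$$

After $q$ steps, $\|\mathcal J^Tx\|\le2((1+\theta)^q-1)\|\Delta\|$, which gives the bound.

*Lower bound.* Since $I-T_q$ is bounded, $T_q$ has Lipschitz constant at least 1. We may therefore assume $\theta q\ge14$.

**Step 1: arbitrary forcing can be simulated.** Put $a_k=(\cos\frac{k\pi}4,\sin\frac{k\pi}4)$. Let $A:\mathbb R^2\to\mathbb R^4$ have rows $\sqrt{\theta/2}\,a_k$ for $0\le k\le3$, so that $\|A\|^2=\theta$. Given $\rho^0,\dots,\rho^q\in\mathbb R^4$, consider

$$u^0=0,\qquad u^{j+1}=S\big(u^j,\,A(x-A^Tu^j)+\rho^j\big),\qquad T(x)=x-A^Tu^q,\tag{3}$$

where $S$ acts coordinatewise. We show that $T$ is a pointwise limit of restrictions of maps $T_q$, followed by a coordinate projection.

The matrix $[1-(1+i)^{-j}]_{i,j=1}^q$ is invertible, since a polynomial $\sum_{j=1}^q\mu_j(1-t^j)$ that vanishes at $1,\frac12,\dots,\frac1{q+1}$ is zero. Hence there are $c_i\in\mathbb R^4$ such that

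$$\sum_{i=1}^q\big(1-(1+i)^{-j}\big)c_i=\rho^0-\rho^j,\qquad0\le j\le q.$$

For an integer $n$, define $\mathcal J^{(n)}$ on $(x,y,z)\in\mathbb R^2\times\mathbb R^4\times\mathbb R$ by the following scalar blocks:

- the four coordinates of $Ax+y/n$;
- for each $i\le q$, $n^3$ copies of $\langle c_i,y\rangle/n^2+iz/n^3$;
- the five coordinates of $(y,z)/n^4$, which ensure injectivity.

Then $\|\mathcal J^{(n)}\|^2\to\theta$, so the step-size $\eta_n=\theta/\|\mathcal J^{(n)}\|^2$ tends to 1.

Take the input $g=(x,n\rho^0,n^3)$. Let $u$ denote the first four dual variables and $\omega_i$ the common value of the dual variables in the $i$-th family of copies. Up to $O(n^{-4})$, the residual $g-(\mathcal J^{(n)})^Tv$ equals

$$\Big(x-A^Tu,\ \ n\rho^0-n\sum_i\omega_ic_i-u/n,\ \ n^3-\sum_ii\,\omega_i\Big).$$

The second argument of $S$ in the $i$-th family therefore tends to $i$, and so $\omega_i^j\to1-(1+i)^{-j}$. The arguments in the first four blocks then tend to those in (3). Consequently the first two coordinates of $T_q(g)$ tend to $T(x)$.

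Lipschitz bounds pass to pointwise limits. It suffices to find a forcing for which the Lipschitz constant of $T$ exceeds $\frac17e^{\theta q/54}$.

**Step 2: three operations.** By choosing the $\rho^j$ successively, we can prescribe every second argument $h$ in (3) along the trajectory with $x=0$. For scalar $h\ne0$,

$$\partial_vS=\frac1{1+|h|},\qquad\partial_hS=\frac{1-S(v,h)\operatorname{sgn}h}{1+|h|}.$$

Prescribe $h=1/\varepsilon$ in every block at the first step, and $h\in\{1/\varepsilon,\varepsilon,-\varepsilon\}$ afterwards. As $\varepsilon\to0$, every $u_k^j$ with $j\ge1$ tends to 1. The pair $(\partial_vS,\partial_hS)$ tends to $(0,0)$, $(1,0)$ or $(1,2)$, respectively.

Let $\pi_k\in\mathbb Ra_k$ be the derivative of $\sqrt{\theta/2}\,u_ka_k$ at $x=0$ in the direction $a_0$. In the limit, all $\pi_k$ vanish after the first step. At each later step we may choose one of three operations for each block:

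$$\text{erase: }\pi_k^+=0,\qquad\text{hold: }\pi_k^+=\pi_k,\qquad\text{relax: }\pi_k^+=\pi_k+\theta\Big\langle a_k,\ a_0-\sum_l\pi_l\Big\rangle a_k.$$

The limiting directional derivative of $T$ is $a_0-\sum_k\pi_k$. This system resembles the chaotic relaxation of [4], and we choose an unstable schedule for it.

**Step 3: amplification.** Read block indices modulo 4 and put $m=\lceil12/\theta\rceil$. *Stage $k$* relaxes blocks $k+1$ and $k+2$ for $m$ steps while holding the others. It then uses one step to hold block $k+1$ and erase the rest.

Consider the homogeneous recursion, with the term $a_0$ removed, and suppose that only $\pi_k=ta_k$ is nonzero when stage $k$ begins. Since $a_k=\sqrt2a_{k+1}-a_{k+2}$, the coefficients of $a_{k+1}$ and $a_{k+2}$ have the fixed point $t(-\sqrt2,1)$. Their Gram matrix has eigenvalues $1\pm2^{-1/2}$, so each relaxation multiplies the distance to this point by at most $1-\theta(1-2^{-1/2})\le e^{-\theta/4}$. At the end of the stage only $\pi_{k+1}$ remains, and

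$$\|\pi_{k+1}\|\ge(\sqrt2-\sqrt3\,e^{-3})|t|\ge1.3\,|t|.$$

Now compare two schedules for the full recursion. After the first step, one holds every block for $m$ steps, while the other relaxes block 0 and holds the rest. Their states then differ only in block 0, by $(1-(1-\theta)^m)a_0$, which has norm at least $\frac12$.

Both schedules continue with stages $0,\dots,\nu-1$, where $\nu=\lfloor\theta q/14\rfloor-1$, and then hold every block. They fit within $q$ steps because $m+1\le14/\theta$. Their difference follows the homogeneous recursion, so one of the two directional derivatives has norm at least

$$\tfrac14(1.3)^\nu\ge\tfrac14(1.3)^{\theta q/14-2}>\tfrac17e^{\theta q/54}.$$

Taking $\varepsilon$ small and then $n$ large completes the proof. ∎

For comparison, suppose that $S(v,h)$ is replaced by the projection of $v+h$ onto the unit ball. In the notation of the upper bound,

$$\|x^+\|^2\le\|x+\kappa\|^2\le\|x\|^2+\|\Delta\|^2-\|\mathcal J^Tx\|^2.$$

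This gives the constant $1+\sqrt{\theta q}$ quoted in Section 3.1.

### Proof 2 (Theorem 2)

In the first case, $T_q\circ B_\sigma$ is a contraction.

In the second case, choose a penalty and inputs $x_1,x_2$ such that

$$\|x_2-x_1\|<L\,\|T_qx_1-T_qx_2\|.$$

Add a coordinate $t$ with its own scalar block $\sqrt\theta\,t$. On this coordinate $T_q$ acts by a function $\varphi$ with $|\varphi(t)-t|\le1$. For large $X$, set

$$g_2=(x_2,X),\qquad g_1=\Big(x_1,\ X+\frac{\langle x_2-x_1,T_qx_2\rangle}{\varphi(X)}\Big),\qquad f_i=T_qg_i.$$

By construction, $\Delta=g_2-g_1$ is orthogonal to $f_2$. Let $w$ be the component of $f_1-f_2$ orthogonal to $f_2$. As $X\to\infty$, the vector $f_1-f_2$ stays bounded and $f_2/\|f_2\|$ tends to the new coordinate vector. Hence $w\to(T_qx_1-T_qx_2,0)$ and $\Delta\to(x_2-x_1,0)$. Fix $X$ such that $\|\Delta\|<L\|w\|$.

Set $Ef_2=0$. On $f_2^\perp$, let $E$ be $\|\Delta\|/\|w\|$ times a symmetric orthogonal map sending $w/\|w\|$ to $\Delta/\|\Delta\|$. Then $E$ is symmetric, $\|E\|<L$ and $Ef_1=\Delta$. With $c=g_1$ in (2),

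$$B_\sigma(0)=g_1,\qquad B_\sigma(f_1)=g_2,\qquad B_\sigma(f_2)=g_1.$$

The iterates are therefore $0,f_1,f_2,f_1,f_2,\dots$

Finally, add two more coordinates with their own scalar blocks, on which $c=0$ and $E=\operatorname{diag}(L,-L)$. The iterates vanish there, and now $\sigma$ is optimal with $L_\sigma=L$. Starting from the penalty of Theorem 1 gives the example in $\mathbb R^{10}$. ∎

For Theorem 3 we need two scalar inequalities. For $|v|\le1$, define

$$\psi(h,v)=(1-v\operatorname{sgn}h)\big(|h|-\log(1+|h|)\big)\ge0.$$

Then $\partial_h\psi(h,v)=S(v,h)-v$. This derivative is nondecreasing and 2-Lipschitz in $h$, and it vanishes at $h=0$.

**Lemma 2** *Let $|v_0|\le1$ and $h_0,\dots,h_{q-1}\in\mathbb R$. Put $v_{j+1}=S(v_j,h_j)$ and $d_j=v_{j+1}-v_j$. For every $z\in\mathbb R$,*

$$\psi(z,v_{j+1})\le\psi(h_j,v_j)+d_j(z-h_j)+(z-h_j)^2,\tag{4}$$

$$\sum_{j=0}^{q-1}\big[\psi(h_j,v_j)+d_j(z-h_j)\big]\le q\,\psi(z,v_0).\tag{5}$$

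*Proof.* Both statements are invariant under changing the signs of all variables.

For (4), assume $h_j\ge0$, so that $0\le d_j\le2h_j$. Call the right-hand side $Q(z)$. The Lipschitz bound on $\partial_h\psi$ gives $Q(z)\ge\psi(z,v_j)$. If $z\ge0$, then $\psi(z,v_j)\ge\psi(z,v_{j+1})$, as required. If $z<0$, then

$$Q(z)=Q(0)+z(d_j-2h_j)+z^2\ge z^2\ge\psi(z,v_{j+1}).$$

For (5), assume $z\ge0$. Put $c_j=d_jh_j-\psi(h_j,v_j)$, which is nonnegative by convexity. We claim that

$$z\big[(v_{j+1}-v_0)_+-(v_j-v_0)_+\big]\le\psi(z,v_0)+c_j.\tag{6}$$

Let $w=\max\{v_j,v_0\}$. If $v_{j+1}\le w$, the left side is nonpositive. Otherwise it equals $z(v_{j+1}-w)$. In that case put $t=(1-w)/(1-v_j)\in(0,1]$. Then

$$td_j=(1-w)-t(1-v_{j+1})\ge v_{j+1}-w,$$

and convexity gives

$$\psi(z,v_0)\ge\psi(z,w)=t\,\psi(z,v_j)\ge t(zd_j-c_j)\ge z(v_{j+1}-w)-c_j.$$

This proves (6). Summing over $j$ gives $z(v_q-v_0)\le q\psi(z,v_0)+\sum_jc_j$, which is (5). ∎

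### Proof 3 (Theorem 3)

Define $\Phi(f,v)=\sum_k\psi(\mathcal J_kf,v_k)$. Fix $p\ge1$ and let $u^0=v^p,\dots,u^q=v^{p+1}$ be the inner iterates. Put

$$y^j=B_\sigma(f^p)-\mathcal J^Tu^j,\qquad d^j=u^{j+1}-u^j,\qquad\Phi_j=\Phi(y^j,u^j).$$

Then $y^j-y^{j+1}=\mathcal J^Td^j$ and $y^q=f^{p+1}$. Summing (4) over the blocks, with $z=\mathcal J_ky^{j+1}$, gives

$$\Phi_{j+1}\le\Phi_j-(1-\theta)\|\mathcal J^Td^j\|^2\le\Phi_j-\tfrac12\|\mathcal J^Td^j\|^2.\tag{7}$$

Summing (5) over the blocks, with $z=\mathcal J_kf^p$, gives

$$\begin{aligned}q\,\Phi(f^p,v^p)&\ge\sum_j\big[\Phi_j+\langle y^j-y^{j+1},f^p-y^j\rangle\big]\\&=\sum_j\big[\Phi_j-\tfrac12\|\mathcal J^Td^j\|^2\big]+\tfrac12\|y^q-f^p\|^2-\tfrac12\|y^0-f^p\|^2.\end{aligned}$$

By (7), each bracket in the last sum is at least $\Phi_q$. The warm start gives $y^0-f^p=B_\sigma(f^p)-B_\sigma(f^{p-1})$. Therefore

$$q\,\Phi(f^{p+1},v^{p+1})+\tfrac12\|f^{p+1}-f^p\|^2\le q\,\Phi(f^p,v^p)+\tfrac{L_\sigma^2}2\|f^p-f^{p-1}\|^2.$$

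Since $\Phi\ge0$ and $L_\sigma<1$, it follows that $\sum_p\|f^{p+1}-f^p\|^2<\infty$.

It remains to identify the cluster points. The sequence $f^p$ is bounded, because $B_\sigma$ is a contraction and $\mathcal B$ is bounded. Both $y^0-f^p$ and $y^q-f^p$ tend to zero, so $\|y^0\|^2-\|y^q\|^2\to0$.

Each $d_k^j$ lies between $0$ and $2\mathcal J_ky^j$, so $\|d^j\|^2\le2\langle d^j,\mathcal Jy^j\rangle$. Hence

$$\|y^j\|^2-\|y^{j+1}\|^2=2\langle d^j,\mathcal Jy^j\rangle-\|\mathcal J^Td^j\|^2\ge\langle d^j,\mathcal Jy^j\rangle\ge0.$$

In particular $\langle d^0,\mathcal Jy^0\rangle\to0$. At any cluster point $(f,v)$ of $(f^p,v^p)$, this says that

$$\sum_k\frac{|\mathcal J_kf|}{1+|\mathcal J_kf|}\big(|\mathcal J_kf|-v_k\mathcal J_kf\big)=0.$$

Thus $v_k\mathcal J_kf=|\mathcal J_kf|$ for all $k$, and so $\mathcal J^Tv\in\partial J(f)$. Also $f=B_\sigma(f)-\mathcal J^Tv$, since $y^0-f^p\to0$. These are the optimality conditions, so $f=f^*$. ∎

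### Proof 4 (Theorem 4)

We rescale $f$ so that $\lambda=1$, and keep $\eta$ and $\mathcal J=\nabla$. Here $|\cdot|$ is the norm at a single point and $D$ is the continuous gradient. Integrals over the torus $(\mathbb R/2\pi\mathbb Z)^2$ are normalized to be means.

**Step 1: a profile that gains energy.** For $\beta\ge1$, set

$$r=3+\cos x_2,\qquad\phi=x_1-\beta\cos x_2,\qquad\xi=re^{i\phi},\qquad G=\cos x_2+\operatorname{Re}\xi.$$

The gradient of $G$ is

$$H=DG=\big(-r\sin\phi,\ \ r'(1+\cos\phi+\beta r\sin\phi)\big).$$

For $\alpha>0$, the linear equation

$$\partial_1V=\alpha\,(H-|H|V)\tag{8}$$

has exactly one periodic solution on each row $x_2=\text{const}$, because $|H|$ has positive mean there. Its values are weighted averages of $H/|H|$, so $|V|\le1$. Define

$$Y_\alpha(\beta)=\int(H-|H|V)\cdot(\partial_1H-iH).$$

We have $D\bar\xi=i\,\partial_1D\bar\xi$ and $D\bar\xi=H-(0,r')+i\,\partial_1H$. Integration by parts in $x_1$ therefore gives

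$$\int V\cdot D\bar\xi=\int\partial_1V\cdot(\partial_1H-iH)=\alpha Y_\alpha(\beta).\tag{9}$$

By (8), $V$ varies by $O(\alpha)$ along a row, and its $|H|$-weighted row mean is

$$m=(0,m_2),\qquad m_2=\frac{r'}{\text{row mean of }|H|}.$$

The denominator is at least $2r/\pi$, so $|m|\le\pi/4$. As $\alpha\to0$, $Y_\alpha$ converges, uniformly for bounded $\beta$, to the continuous function $Y_0$ obtained by replacing $V$ with $m$. Its imaginary part satisfies

$$-\operatorname{Im}Y_0(\beta)\ge(1-\tfrac\pi4)\int|H|^2\longrightarrow\infty\qquad(\beta\to\infty).$$

Its real part is $\operatorname{Re}Y_0=-\int m_2|H|\,\partial_1H_2$, and we claim that this is negative. On a row with $r'\ne0$, the curve $H$ is the image of the positively oriented circle $(t_1,t_2)=(-\sin\phi,\cos\phi)$ under the affine map

$$H(t)=\big(rt_1,\ r'(1+t_2-\beta rt_1)\big).$$

Green's formula gives

$$\oint|H|\,dH_2=rr'\iint_{|t|<1}\frac{rt_1}{|H(t)|}\,dt.$$

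Inside the disc, $|H(t_1,t_2)|<|H(-t_1,t_2)|$ whenever $t_1>0$, so the double integral is positive. Thus $\oint|H|\,dH_2$ and $m_2$ both have the sign of $r'$, which proves the claim.

For a positive integer $s$, put $Z(\beta)=\frac{4\eta q}{19s}Y_\alpha(\beta)$. Choose $s$ large, then $\beta_1$ large, and then $\alpha$ small, so that

$$-\operatorname{Im}Z(1)<s<-\operatorname{Im}Z(\beta_1),\qquad\sup_{1\le\beta\le\beta_1}\operatorname{Re}Z(\beta)<0.\tag{10}$$

These three parameters are now fixed, independently of $N$.

**Step 2: discrete travelling waves approach the profile.** Place the pixels on the torus with spacing $\delta=2\pi/N$. Norms and inner products of grid functions are normalized by the number of pixels. Let $U$ be the shift $(Uf)(x)=f(x_1+s\delta,x_2)$. Let $g$ be the restriction of $\gamma G$ to the grid, where $\gamma=s\alpha/(\eta q)$.

*Claim.* Along a sequence $N\to\infty$, suppose that the parameters $\beta_N\in[1,\beta_1]$ converge to $\beta$, and that the inner iterates $u^j=R_g^j(u^0)$, with $u^0\in\mathcal B$, satisfy $u^q=Uu^0$. Then each $u^j$, $0\le j\le q$, extended as a piecewise constant function, converges weakly in $L^2$ to the solution $V$ of (8).

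To prove this, put $w^j=\nabla^Tu^j$ and $\bar h=\eta\nabla g$. Uniformly on the grid,

$$\bar h=\frac{s\alpha\delta}{q}H+O(\delta^2),$$

and $\bar h$ changes by $O(\delta^2)$ between neighbouring pixels. Apply Lemma 1 at each pixel, with $h=\bar h-\eta\nabla w^j$ and $h'=\bar h$. This gives

$$(1+|\bar h|)u^{j+1}=u^j+\bar h+e^j,\qquad\|e^j\|^2\le-2\eta\langle\nabla^Te^j,w^j\rangle.\tag{11}$$

For a vector field $e$, let $\tilde e$ be the field whose $l$-th component at a pixel is the average of $e_l$ at that pixel and at its predecessor in direction $l$. The inequality $(x+y)^2\le2x^2+2y^2$ and the parallelogram law give $\|\nabla^Te\|^2\le8\|e\|^2-8\|\tilde e\|^2$. Since $\eta\le1/8$, (11) implies

$$\|w^j+\nabla^Te^j\|^2\le\|w^j\|^2-8\|\tilde e^j\|^2.\tag{12}$$

Now apply $\nabla^T$, and separately the averaging operation, to the identity in (11). Since $|u^{j+1}|\le1$ and $\bar h$ varies slowly, we obtain the pointwise relations

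$$(1+|\bar h|)w^{j+1}=w^j+\nabla^Te^j+O(\delta^2),\tag{13}$$

$$(1+|\bar h|)\tilde u^{j+1}=\tilde u^j+\bar h+\tilde e^j+O(\delta^2).\tag{14}$$

Take squared norms in (13), use (12), and sum over $j$. The terms $\|w^j\|^2$ cancel because $\|w^q\|=\|w^0\|$. What remains is

$$2\sum_{j=1}^q\langle|\bar h|w^j,w^j\rangle+8\sum_{j=0}^{q-1}\|\tilde e^j\|^2\le C\delta^2\Big(\max_j\|w^j\|+\delta^2\Big),\tag{15}$$

with $C$ independent of $N$.

Since $|w^j|\le4$, (15) first gives $\langle|H|w^j,w^j\rangle=O(\delta)$ for $1\le j\le q$. We have $|H|\ge2|\sin\phi|$, and the proportion of pixels with $|\sin\phi|\le\sqrt\delta$ is $O(\sqrt\delta)$. Splitting the grid accordingly gives $\|w^j\|^2=O(\sqrt\delta)$. A second use of (15) now gives $\|\tilde e^j\|=o(\delta)$.

By (14), $\|\tilde u^{j+1}-\tilde u^j\|=O(\delta)$. Summing (14) over $j$ yields

$$\frac{U\tilde u^0-\tilde u^0}{s\delta}=\alpha\big(H-|H|\tilde u^0\big)+o(1)$$

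in norm. Testing against smooth functions shows that every weak limit of $\tilde u^0$ solves (8), and therefore equals $V$. Finally, $u^j-\tilde u^j$ tends weakly to zero, because $u^j$ is bounded and the averaging involves only adjacent pixels. This proves the claim.

**Step 3: closing the outer loop.** For $N\ge3$, the images $\operatorname{Re}\xi$ and $\operatorname{Im}\xi$ are orthogonal, each with squared norm $19/4$. Let $P$ be the orthogonal projection onto their span. Given $(u^0,\beta)\in\mathcal B\times[1,\beta_1]$, put $u^q=R_g^q(u^0)$ and define

$$z=\frac4{19\gamma N^2}\sum_xu^q(x)\cdot\nabla\bar\xi(x),\qquad\zeta=(1-z)e^{-is\delta}.$$

Then $P\nabla^Tu^q=\gamma\operatorname{Re}(z\xi)$. The map

$$(u^0,\beta)\longmapsto\Big(U^{-1}u^q,\ \operatorname{proj}_{[1,\beta_1]}(\beta-\operatorname{Im}\zeta)\Big)$$

is a continuous self-map of the compact convex set $\mathcal B\times[1,\beta_1]$. By Brouwer's theorem it has a fixed point for each $N$, and at that point $u^q=Uu^0$.

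Along any subsequence of these fixed points with $\beta_N\to\beta$, the claim and (9) give $z/\delta\to Z(\beta)$. Hence

$$\zeta=1-\delta\big(Z(\beta)+is\big)+o(\delta).\tag{16}$$

At a fixed point, $\operatorname{Im}\zeta>0$ forces $\beta_N=1$, and $\operatorname{Im}\zeta<0$ forces $\beta_N=\beta_1$. By (10) and (16), neither can happen for infinitely many $N$. So $\zeta$ is real for all large $N$. The same two relations give $\zeta\ge1+c_0\delta$ for a constant $c_0>0$.

Let $P_0$ be the projection onto constant images. In (2), take

$$E=\zeta^{-1}(P-P_0),\qquad c=\gamma\cos x_2.$$

The extreme eigenvalues of $E$ are $\pm\zeta^{-1}$. Hence $\sigma$ is optimal and $a/b=(\zeta+1)/(\zeta-1)=O(N)$. The image $f^1=g-\nabla^Tu^q$ has mean zero, and $Pc=0$, so

$$B_\sigma(f^1)=c+\zeta^{-1}\gamma\operatorname{Re}\big((1-z)\xi\big)=c+\gamma\operatorname{Re}(e^{is\delta}\xi)=Ug.$$

Every step of the algorithm commutes with $U$. It follows that

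$$f^p=U^{p-1}f^1,\qquad v^p=U^pu^0\qquad(p\ge0)$$

is an exact orbit of the warm-started algorithm. It is periodic because $U^N=I$.

For $N>s$, the component $Pf^p$ rotates by the nonzero angle $s\delta$ at each step, so its mean over a period is zero. Its norm is $\zeta\gamma\sqrt{19}/2$. The diameter of the orbit is therefore at least $\gamma\sqrt{19}/2$, which does not depend on $N$.

For the averaged variant, replace $u^q$ by $\frac1q\sum_{j=1}^qu^j$ in the definitions of $z$ and $f^1$. By the claim, this average has the same weak limit $V$, and the argument is unchanged. ∎
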